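# Every Resolvable Condorcet Rule with Positive Involvement Is NP-Hard to Manipulate by a Coalition

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Possible-Winner problem over partitioned preferences, voters rank blocks of tied candidates, and we ask whether the ties can be broken so that a given candidate wins. Coalitional manipulation is the case in which each vote is either complete or entirely tied. Hardness of these problems is usually proved one voting rule at a time. In this work we derive it from axioms.

For an unbounded number of candidates and unweighted manipulators, we prove that coalitional manipulation is NP-hard for *every* resolvable Condorcet-consistent rule that satisfies positive or negative involvement. Anonymity, neutrality and monotonicity are not assumed. For randomized rules, probabilistic forms of Condorcet consistency and involvement suffice. With weighted voters, hardness holds for five candidates.

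We also locate the block size at which hardness begins. Over $m$ candidates, one of these rules has a polynomial time Possible-Winner algorithm for blocks of size $O(\log m)$. Under the Exponential Time Hypothesis, none has one when the bound on the block size is $\omega(\log m)$.

## 1 Introduction

A voting rule turns rankings of the candidates into a set of winners. When the rankings are only partly known, one may ask whether a candidate $c$ wins in some completion. This is the Possible-Winner problem of Konczak and Lang [15]. Its best known special case is *coalitional manipulation*: some votes are fixed, and the remaining voters may vote as they please in order to elect $c$. Since the work of Bartholdi, Tovey and Trick [1], computational hardness has been studied as a barrier to such strategic voting.

The complexity of both problems depends on the rule. For pure positional scoring rules, Possible-Winner was classified by Betzler and Dorn [3] and Baumeister and Rothe [2]. Kenig [14] considered *partitioned preferences*, in which a voter orders blocks of tied candidates. She gave a network flow algorithm for scoring rules with two values, and proved hardness for most of the others.

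For Condorcet-consistent rules, the known results concern individual rules [22]. For example, coalitional manipulation is NP-complete for minimax and ranked pairs [23], and polynomial for Schulze's rule [8]. Such results do not tell us whether a better designed rule could keep the desirable properties of a hard rule while having a tractable Possible-Winner problem.

In this work we show that three standard properties already force hardness:

- *Condorcet consistency:* a candidate who beats every other by a majority is the only winner.
- *Positive involvement:* a new voter who ranks a winner first does not make that candidate lose.
- *Resolvability:* one additional vote can make any tied winner the only winner.

Every rule with these properties is NP-hard to manipulate by a coalition, however it is defined. Any two of the properties are compatible with polynomial time manipulation. To our knowledge, this is the first derivation of the hardness of unweighted coalitional manipulation from normative axioms alone. Results for whole classes of rules were known for weighted manipulation of scoring rules [10] and for some forms of electoral control [17]. Our result is about the worst case, and our coalitions grow with the number of candidates.

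Two earlier arguments are close to ours. Xia, Zuckerman, Procaccia, Conitzer and Rosenschein [23] proved hardness for minimax, already with two manipulators, by forcing the coalition to build a cycle of large defeats. Our reduction also rests on a cycle. Holliday [11] showed that the three properties are incompatible with the Condorcet loser criterion. We use his method of alternately adding and deleting votes, and his ways of transferring it to negative involvement and to randomized rules. The method relies on a lemma of Moulin [18] and Pérez [19].

The main difficulty is that the reduction cannot evaluate the rule. It must produce profiles whose winner is determined by the axioms, and which are nevertheless hard for the coalition to reach. Lemma 7 provides such profiles for cycles of every length at least three.

## 2 Preliminaries

### 2.1 Orders and rankings

Let $\mathcal C$ be a set of $m$ candidates. A *complete vote* is a linear order on $\mathcal C$. The reversal of a complete vote $v$ is denoted $\bar v$. For $A\subseteq\mathcal C$, we write $\overrightarrow A$ for $A$ listed in a fixed reference order, and $\overleftarrow A$ for the opposite listing.

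A *partitioned vote* has the form $A_1\succ\dots\succ A_q$, where the *blocks* $A_i$ partition $\mathcal C$. It is extended to a complete vote by ordering each block. The *empty vote* has a single block.

### 2.2 Elections

A *profile* assigns a vote to each member of a finite nonempty set of voters. A *voting rule* $f$ maps every complete profile, with any number of candidates and voters, to a nonempty set of *winners*. A *randomized rule* returns a probability distribution on $\mathcal C$. In that case $f$ denotes the support, so $f(\mathcal V)=\{c\}$ means that $c$ wins with probability one.

Given a partitioned profile and a candidate $c$, **Possible-Winner** asks whether $c$ is a winner in some extension. **Manipulation** is the special case in which each vote is complete or empty. The voters with empty votes are the *manipulators*.

Voters are unweighted unless stated otherwise. A voter of weight $w$, written in binary, stands for $w$ voters who must cast the same vote.

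### 2.3 Margins and axioms

The *margin* $M(a,b)$ is the number of votes ranking $a$ above $b$, minus the number ranking $b$ above $a$. The *worst defeat* of $b$ is
$$d(b)=\max_{a\ne b}M(a,b).$$
Every antisymmetric matrix of even integers is the margin matrix of a profile [5, 16]. The profile can be built in time polynomial in $m$ and the absolute values of the entries. With weights, $O(m^2)$ voters suffice.

A rule satisfies *positive involvement* if adding a voter who ranks a winner $z$ first leaves $z$ a winner. It satisfies *negative involvement* if adding a voter who ranks a non-winner $z$ last leaves $z$ a non-winner. Our proofs need only weak forms of the other two axioms.

**Definition (admissible rule).** A rule $f$ is *admissible* if there is a polynomial $r=r(m)$ with nonnegative integer coefficients such that the following hold.

- **(A1)** If $M(x,u)>r$ for all $u\ne x$, then $x$ is the only winner.
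- **(A2)** The rule satisfies positive involvement, or it satisfies negative involvement.
- **(A3)** Whenever $c$ is one of several winners, one can add at most $r$ votes so that $c$ is no longer a winner.

A randomized rule is *admissible* if it satisfies (A1) and one of the following conditions. It need not satisfy (A3).

- A new voter never lowers the probability of the candidate she ranks first.
- A new voter never raises the probability of the candidate she ranks last.

Condorcet consistency implies (A1) for every $r$. Resolvability [21] implies (A3) with $r=1$, and a rule that always returns a single winner satisfies (A3) vacuously.

*Minimax* elects the candidate with the smallest $d(x)$, breaking ties by a fixed order. It is Condorcet-consistent. A vote with $z$ first lowers $d(z)$ by one and lowers every other worst defeat by at most one. Hence minimax satisfies positive involvement and is admissible.

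Leximax and Young's rule are also admissible (see [11]). So is the rule that minimizes $\sum_{u\ne x}2^{M(u,x)}$, and so is minimax after adding independent uniform noise from $[0,m]$ to each worst defeat.

## 3 Summary of Results

**Theorem 1.** *Let $f$ be an admissible rule, possibly randomized. It is NP-hard to distinguish between instances of Manipulation in which the manipulators can make $c$ the only winner, and instances in which they cannot make $c$ a winner. With weighted voters, the same holds for five candidates.*

For a randomized rule, it is therefore hard to tell whether the best achievable winning probability is one or zero. If winners can be computed in polynomial time, then unweighted Manipulation is NP-complete.

Next, we ask how far the ties must be restricted before an admissible rule can become tractable.

**Theorem 2.** *Consider Possible-Winner over partitioned profiles whose blocks have size at most $s=s(m)$.*

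1. *For minimax, the problem can be solved in time $2^{s}$ times a polynomial in the input size. This is polynomial when $s(m)=O(\log m)$.*
2. *If $s(m)\ge m^{\varepsilon}$ for some fixed $\varepsilon>0$, the problem is NP-hard for every admissible rule.*
3. *If $s(m)/\log m\to\infty$, then under the Exponential Time Hypothesis (ETH) the problem has no polynomial time algorithm for any admissible rule.*

Finally, unless $\mathrm P=\mathrm{NP}$, none of the three axioms can be omitted from Theorem 1.

**Proposition 3.** *Any two of (A1), (A2) and (A3) are satisfied by a rule for which Manipulation can be solved in polynomial time.*

## 4 Tractability

In this section the rule is minimax. Fix a partitioned profile and a candidate $c$.

**Maximal margins.** Let $M^{\max}(u,x)$ be the margin obtained when every vote that ties $u$ and $x$ puts $u$ above $x$. The smallest possible value of $d(c)$ is
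$$w=\max_{x\ne c}\bigl(-M^{\max}(c,x)\bigr),$$
and it is attained whenever $c$ is first in all of its blocks. For $x\neq c$, put $\theta(x)=w$ if the tie-breaking order prefers $c$ to $x$, and $\theta(x)=w+1$ otherwise.

**The graph of available defeats.** Let $H$ be the directed graph on $\mathcal C$ with an arc $(u,x)$ whenever $x\ne c$, $u\neq x$ and $M^{\max}(u,x)\ge\theta(x)$. The *slack* of this arc is
$$\sigma(u,x)=\left\lfloor \frac{M^{\max}(u,x)-\theta(x)}{2}\right\rfloor .$$
An extension has $M(u,x)\ge\theta(x)$ exactly when at most $\sigma(u,x)$ of the votes that tie $u$ and $x$ put $x$ above $u$.

For $Z\subseteq\mathcal C$, let $\nu(Z)$ be the number of votes having a block that contains $Z$. A directed cycle of $H$ with vertex set $Z$ is *good* if its total slack is at least $\nu(Z)$. Cycles of length two are allowed. A *source component* is a strongly connected component with no entering arc. Note that $\{c\}$ is one.

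**Example.** Suppose that $H$ has a directed triangle whose arcs all have slack zero. If some vote ties all three candidates, the triangle is not good, because that vote must go against one of its arcs. If the candidates are only ever tied in pairs, the triangle is good.

**Lemma 4.** *Candidate $c$ is a possible minimax winner if and only if every source component of $H$ other than $\{c\}$ contains a good cycle.*

*Proof.* **The only if direction.** Take an extension in which $c$ wins. Since $d(c)\ge w$, every $x\ne c$ has an entering arc $(u,x)$ with $M(u,x)\ge\theta(x)$. Choose one for each $x$. Inside a source component other than $\{c\}$, the chosen arcs contain a cycle, say on the vertex set $Z$. Each of the $\nu(Z)$ votes that tie $Z$ goes against some arc of this cycle. Each arc $a$ allows at most $\sigma(a)$ such votes, so the cycle is good.

**The if direction.** Choose one good cycle in each source component other than $\{c\}$. Every vertex is reachable from $c$ or from a chosen cycle. A graph search therefore extends the cycles to a subgraph $F$ in which every $x\ne c$ has exactly one entering arc, and which has no further cycles.

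For each chosen cycle, assign every vote that ties all of its vertices to one of its arcs, using each arc $a$ at most $\sigma(a)$ times. This is possible because the cycle is good.

Now consider a block of some vote. After removing the arcs assigned to that vote, the arcs of $F$ inside the block form an acyclic graph, and none of them enters $c$. Order the block topologically, with $c$ first if it is present. The resulting extension has $d(c)=w$ and $d(x)\ge\theta(x)$ for all $x\ne c$. Hence $c$ wins. ∎

**The algorithm.** It remains to look for a good cycle in a given component $K$. Consider every block $A$, every $Z\subseteq A\cap K$, and all $u,v\in Z$. Compute the largest total slack of a simple path from $u$ to $v$ with vertex set exactly $Z$, if there is such a path. Dynamic programming over subsets [9] does this in time $2^s$ times a polynomial.

A cycle whose vertices lie in one block consists of such a path and the arc $(v,u)$. The table therefore tells us whether any of these cycles is good.

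Every other cycle has $\nu=0$ and is automatically good. Such a cycle exists if and only if the table contains a path with parameters $(Z,u,v)$, and there is an arc $(v,x)$ with $x\in K\setminus Z$, such that

- $\nu(Z\cup\{x\})=0$, and
- $u$ is reachable from $x$ without visiting $Z\setminus\{u\}$.

Indeed, these conditions give a simple cycle containing $Z\cup\{x\}$. Conversely, given a cycle that lies in no block, start at any vertex $u$, and let $Z$ be the longest initial segment that lies in some block. The conditions can be checked in polynomial time for each table entry. This proves part 1 of Theorem 2.

## 5 Hardness

Fix an admissible rule $f$. We speak of the *positive case* or the *negative case*, according to which form of involvement it satisfies. If it satisfies both, choose one. Throughout this section,
$$r=r(m),\qquad k=6r+2 .$$
The candidates are partitioned as $\mathcal C=\{c\}\cup Y\cup X$, where $Y\ne\emptyset$ and $|X|\ge3$. We denote the first element of $\overrightarrow Y$ by $y$.

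### 5.1 Supporting and opposing a candidate

We define two kinds of *steps*.

- Let $v$ rank $z$ first. To *support $z$ with $v$* is to add $v$ in the positive case, and to delete a copy of $\bar v$ in the negative case.
- Let $v$ rank $c$ last. To *oppose $c$ with $v$* is to delete a copy of $\bar v$ in the positive case, and to add $v$ in the negative case.

Every step changes the margins exactly as adding $v$ would.

**Lemma 5.**

1. *If $z$ is a winner, it remains a winner after a step that supports it.*
2. *If $c$ is not the only winner, then one can add at most $r$ votes so that $c$ is not the only winner after any subsequent sequence of steps that oppose it.*

*Proof.* Part 1 is positive involvement, or the contrapositive of negative involvement. In the same way, opposing $c$ cannot turn it from a non-winner into a winner. In part 2, either $c$ is already a non-winner, or (A3) makes it one, and it then stays a non-winner.

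For a randomized rule, supporting $z$ does not lower its probability, and opposing $c$ does not raise its probability. Both parts follow, and no votes need to be added in part 2. ∎

We call the votes added in part 2 *tie-breaking votes*. We have no control over their content.

Our steps will use only the following $O(m^2)$ *auxiliary votes*.

1. For distinct $z,x\in\mathcal C$, the vote $z\succ x\succ\overrightarrow{\mathcal C\setminus\{z,x\}}$.
2. For $z\in X$, the two votes
$$z\succ\overrightarrow Y\succ c\succ\overrightarrow{X\setminus\{z\}},\qquad z\succ\overrightarrow Y\succ c\succ\overleftarrow{X\setminus\{z\}} .$$
3. For distinct $u,x\in X$, the two votes
$$\overrightarrow Y\succ u\succ x\succ\overrightarrow{X\setminus\{u,x\}}\succ c,\qquad \overrightarrow Y\succ\overleftarrow{X\setminus\{u,x\}}\succ u\succ x\succ c .$$

A profile with largest margin $\mu$ has *reserve* $\rho$ if it contains at least $\mu+\rho$ copies of the reversal of each auxiliary vote. Adding a vote together with its reversal changes no margin, so we can supply any reserve we need.

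The next lemma is the argument of Moulin [18] and Pérez [19], with room for the parameter $r$.

**Lemma 6.** *In a profile with reserve $0$, if $M(x,z)\ge d(x)+2r+2$ for some $x\neq z$, then $z$ is not a winner.*

*Proof.* Suppose that $z$ is a winner. Support it $j=\max\{0,\,d(x)+r+1\}$ times with the type 1 vote for $(z,x)$. Since $j\le\mu$, any required deletions are possible. Afterwards $x$ beats every other candidate, including $z$, by at least $r+1$. By (A1), $x$ is the only winner. This contradicts Lemma 5(1). ∎

### 5.2 Profiles on which all admissible rules agree

Lemma 6 alone does not determine the winner of the profiles below, because it excludes no member of $X$. We will follow a hypothetical winner in $X$ through two rounds of changes, at the end of which every candidate other than $c$ is excluded.

**Lemma 7.** *Arrange $X$ in a single directed cycle, and let $x^-$ denote the predecessor of $x$. Let $t\ge100k$ and $T=t+70k$. Suppose that a complete profile $\mathcal V$ has reserve $140k$ and satisfies the following conditions.*

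1. *For all $x\in X$ and $e\in Y$,*
$$M(x,c)=t,\qquad M(c,e)=t+135k,\qquad M(e,x)=t-k .$$
2. *For all $e\in Y\setminus\{y\}$, we have $M(e,y)\le0$.*
3. *For all distinct $u,x\in X$, we have $M(u,x)\le T$, with equality when $u=x^-$.*

*Then $f(\mathcal V)=\{c\}$.*

*Proof.* We use two operations.

- To *push* $z\in X$ is to support it $k$ times with each of its two votes of type 2. This takes $2k$ steps. It raises $M(z,x)$ by $2k$ for all $x\in X\setminus\{z\}$, and changes no margin inside $X\setminus\{z\}$.
- To *lift $x\in X$ by $h$*, where $h$ is even, is to oppose $c$ with each of the two type 3 votes for $(x^-,x)$, $h/2$ times each. This takes $h$ steps. It raises $M(x^-,x)$ by $h$, and affects no other pair inside $X$.

In total we will perform $69k$ steps and add at most $2r\le k$ tie-breaking votes. So at most $69k$ votes are deleted, and each margin changes by at most $70k$. All deletions are therefore possible, and every profile we meet has reserve $0$.

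For the rest of the proof, $M$ and $d$ denote *nominal* values, which include the effect of the steps but not that of the tie-breaking votes. They differ from the true values by at most $2r$. Since $k-4r=2r+2$, Lemma 6 gives
$$M(x,z)\ge d(x)+k\quad\Longrightarrow\quad z\text{ is not a winner}. \tag{1}$$

Since $t\ge100k$, the margins in condition 1 stay positive throughout. Condition 2 also persists, because $y$ precedes the rest of $Y$ in all votes of types 2 and 3. Thus, at all times,
$$d(c)=\max_{x\in X}M(x,c),\qquad d(y)=M(c,y),$$
and no candidate outside $X$ beats a member of $X$ by more than $t+68k<T$.

Assume that $f(\mathcal V)\ne\{c\}$. Initially $M(c,e)=d(c)+135k$ for all $e\in Y$, so (1) excludes $Y$. Hence some $z\in X$ is a winner.

**First round.** Push $z$. It is still a winner, so $c$ is not the only winner. Add the tie-breaking votes of Lemma 5(2), and lift $z$ by $5k$. By that lemma, $c$ is still not the only winner.

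We have performed $7k$ steps, so $M(c,e)=t+128k$ for $e\in Y$, and $d(c)\le t+7k$. Again (1) excludes $Y$. Moreover,
$$M(z^-,z)=T-2k+5k=T+3k,\qquad d(z^-)\le T+2k ,$$
so (1) excludes $z$. Therefore some $z'\in X\setminus\{z\}$ is now a winner.

**Second round.** Push $z'$, and again add the tie-breaking votes of Lemma 5(2). At this point every margin inside $X$ is within $9k$ of its initial value.

Since $|X|\ge3$, the candidates $z$ and $z'$ cannot each be the predecessor of the other. So we may write $\{z,z'\}=\{p,q\}$ with $p^-\ne q$. Lift $p$ by $20k$ and lift $q$ by $40k$. Inside $X$, these two lifts affect different pairs. By Lemma 5(2), $c$ is not the only winner of the resulting profile.

We now show that (1) excludes every other candidate.

- *Candidate $p$.* We have $M(p^-,p)\ge T+11k$. As $p^-\notin\{p,q\}$, the last two lifts raise no margin inside $X$ against $p^-$. Hence $d(p^-)\le T+9k$.
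- *Candidate $q$.* We have $M(q^-,q)\ge T+31k$. Even if $q^-=p$, we have $d(q^-)\le T+29k$.
- *The candidates in $Y$.* The three lifts add $65k$ to every $M(x,c)$ with $x\in X$. The two pushes together add $0$ if $x\in\{z,z'\}$, and $-4k$ otherwise. Hence $d(c)=t+65k$. All $69k$ steps use votes with $Y$ above $c$, so $M(c,e)=t+66k$ for every $e\in Y$.
- *The candidates $x\in X\setminus\{z,z'\}$.* All $69k$ steps use votes with $y$ above $x$. Hence $M(y,x)=t+68k$, whereas $d(y)=t+66k$.

The set of winners is nonempty, so it equals $\{c\}$. This is a contradiction. ∎

### 5.3 The reduction

We reduce from Directed Hamiltonian Cycle [7]. We may assume that the graph has at least three vertices, no loops and no cycles of length two. To remove cycles of length two from a loopless graph, replace each vertex $v$ by an arc $(v_{\rm in},v_{\rm out})$, and each arc $(u,v)$ by $(u_{\rm out},v_{\rm in})$. This preserves Hamiltonicity and doubles the number of vertices.

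**Lemma 8.** *Given such a graph $G$ on a set $X$ of $N$ vertices, and an integer $m\ge N+2$, one can construct in time polynomial in $m$ a complete profile $\mathcal Q$ over $m$ candidates $\{c\}\cup Y\cup X$, and a polynomially bounded number $n$, with the following properties.*

1. *If $G$ is Hamiltonian, there are $n$ extensions of the partitioned vote $c\succ\overrightarrow Y\succ X$ that, together with $\mathcal Q$, make $c$ the only winner.*
2. *If $G$ is not Hamiltonian, no $n$ complete votes together with $\mathcal Q$ make $c$ a winner.*

*Proof.* Let $|Y|=m-N-1$, and set
$$g=36k,\quad R=(N-1)g,\quad n=NR,\quad t=n+k,\quad T=t+70k .$$
These numbers are even, and $t\ge100k$. Construct $\mathcal Q$ with the margins
$$
\begin{aligned}
M_{\mathcal Q}(x,c)&=t+n &&\text{for }x\in X,\\
M_{\mathcal Q}(c,e)&=t+135k-n &&\text{for }e\in Y,\\
M_{\mathcal Q}(u,x)&=T-n+2R &&\text{for every arc }(u,x)\text{ of }G,
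\end{aligned}
$$
and with all other pairs tied. Also include in $\mathcal Q$ a further $3t+300k$ copies of each auxiliary vote and of its reversal. After any $n$ votes are added, every margin is at most $3t+135k$, so the profile has reserve $140k$.

In the forward direction, let $x_1,\dots,x_N$ be a Hamiltonian cycle, with indices taken modulo $N$. For each $i$, let $R$ manipulators vote
$$c\succ\overrightarrow Y\succ x_i\succ x_{i+1}\succ\dots\succ x_{i-1}.$$
Conditions 1 and 2 of Lemma 7 hold. In particular, $M(e,x)=n=t-k$ for $e\in Y$ and $x\in X$.

Consider an arc $(x_i,x_{i+j})$ of $G$, where $1\le j\le N-1$. Exactly $jR$ manipulators rank $x_{i+j}$ above $x_i$, so its margin is
$$(T-n+2R)+(n-2jR)=T-2(j-1)R .$$
This is at most $T$, and it equals $T$ on the cycle. An ordered pair in $X$ that is not an arc has margin at most $n<T$. So condition 3 holds as well, and $c$ is the only winner by Lemma 7.

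For the reverse direction, suppose that some $n$ votes make $c$ a winner. Every $x\in X$ has $M(x,c)\ge t$, so Lemma 6 gives
$$d(x)>t-2r-2\ge t-k=n .$$
If $(u,x)$ is not an arc of $G$, then $M_{\mathcal Q}(u,x)\le0$, and so $M(u,x)\le n$. Hence every vertex of $G$ has an entering arc of margin greater than $t-k$. These arcs contain a directed cycle.

Suppose that this cycle has at most $N-1$ arcs. Every manipulator votes against at least one of them. So some arc is opposed by at least $n/(N-1)=R+g$ manipulators, and its margin is at most
$$(T-n+2R)+n-2(R+g)=T-2g=t-2k .$$
This is a contradiction. The cycle is therefore Hamiltonian. ∎

## 6 Putting it all together

*Proof of Theorem 1.* Apply Lemma 8 with $m=N+2$, and add $n$ empty votes to $\mathcal Q$. The weighted case is proved in the appendix. ∎

*Proof of Theorem 2.* Part 1 was proved in Section 4. For the other parts, add to $\mathcal Q$ exactly $n$ copies of the partitioned vote $c\succ\overrightarrow Y\succ X$. All blocks have size at most $N$. By Lemma 8, $c$ is a possible winner if and only if $G$ is Hamiltonian.

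For part 2, choose $m=N^{\lceil1/\varepsilon\rceil}+2$. Then $s(m)\ge N$, and the reduction is polynomial.

For part 3, we use the following consequence of ETH [13]: for some $\delta>0$, Hamiltonicity of directed graphs with $N$ vertices cannot be decided in time $O(2^{\delta N})$. After halving $\delta$, this also holds for the graphs of Section 5.3.

Suppose that Possible-Winner has a polynomial time algorithm. Together with the reduction, it runs in time $O(m^a)$ for some constant $a$. Choose a rational $\eta$ with $0<\eta<\delta/a$, and let $m=2^{\lceil\eta N\rceil}$. For all large $N$ we have $m\ge N+2$, and also $s(m)\ge N$, since $s(m)/\log m\to\infty$. We can then decide Hamiltonicity in time $O(2^{a\eta N})$, contradicting ETH. ∎

*Proof of Proposition 3.* Plurality satisfies (A2) and (A3), and the manipulators can do no better than to rank $c$ first.

Schulze's rule is Condorcet-consistent and resolvable [20], so it satisfies (A1) and (A3). Its Manipulation problem can be solved in polynomial time [8].

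Split Cycle is Condorcet-consistent and satisfies positive involvement [12], so it satisfies (A1) and (A2). It elects $c$ exactly when, for every $x\ne c$, there is a path from $c$ to $x$ all of whose margins are at least $M(x,c)$. Let $\mathcal Q$ be the fixed votes, and let $b(x)$ be the maximum, over paths from $c$ to $x$, of the smallest margin in $\mathcal Q$ along the path. Then $n$ manipulators can succeed only if
$$b(x)+n\ge M_{\mathcal Q}(x,c)-n\qquad\text{for all }x\ne c .$$
This condition is also sufficient. A tree of widest paths rooted at $c$ attains all the values $b(x)$ at once. If every manipulator ranks each parent in this tree above its children, then each tree arc gains $n$ and each $M(x,c)$ loses $n$. ∎

Whether Manipulation is NP-hard for every admissible rule with a fixed number of unweighted manipulators remains open.

## Appendix

**Co-winners under minimax.** Placing $c$ first in the tie-breaking order makes the algorithm of Section 4 decide whether $c$ is a possible co-winner of minimax without tie-breaking. It therefore extends the algorithm of Dey and Misra [6], which handles votes with at most one undetermined pair.

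**The weighted case of Theorem 1.** We reduce from Partition [7], as Conitzer, Sandholm and Lang [4] did for minimax with four candidates. Let $a_1,\dots,a_\ell$ be positive integers with sum $2B$. The question is whether some of them sum to $B$.

Take $Y=\{y\}$ and $X=\{x_1,x_2,x_3\}$, and set
$$g=36k,\qquad n=2gB,\qquad t=n+100k,\qquad T=t+70k .$$
Manipulator $i$ has weight $ga_i$, so the manipulators have total weight $n$. The fixed votes have the margins
$$M_{\mathcal Q}(x,c)=t+n,\qquad M_{\mathcal Q}(y,x)=t-k-n\qquad(x\in X),$$
$$M_{\mathcal Q}(c,y)=t+135k-n,\qquad M_{\mathcal Q}(x_2,x_3)=T-n,\qquad M_{\mathcal Q}(x_1,x_2)=M_{\mathcal Q}(x_3,x_1)=T .$$
They also include each auxiliary vote and its reversal with weight $3t+300k$, which gives every extension reserve $140k$. There are constantly many fixed voters, and all weights have polynomially many bits.

In the forward direction, split the manipulators into two groups of weight $gB$. One group votes $c\succ y\succ x_1\succ x_2\succ x_3$, and the other votes $c\succ y\succ x_2\succ x_3\succ x_1$. All three margins on the cycle $x_1\to x_2\to x_3\to x_1$ become $T$. By Lemma 7, $c$ is the only winner.

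For the reverse direction, suppose that $c$ is a winner. As in Lemma 8, every $x\in X$ has $d(x)>t-k$. Only the predecessor of $x$ on the cycle can beat it by that much. So the three cycle margins exceed $t-k>T-2g$. They are all congruent to $T$ modulo $2g$, and hence they are all at least $T$.

It follows that no manipulator opposes $(x_2,x_3)$, and that each of $(x_1,x_2)$ and $(x_3,x_1)$ is opposed by weight at most $gB$. Every manipulator opposes some arc of the cycle, and their total weight is $2gB$. Therefore those who oppose $(x_1,x_2)$ have weight exactly $gB$, and their numbers $a_i$ sum to $B$. ∎
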